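\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf\Large An unconditionally superlinearly convergent proximal augmented Lagrangian method for shape-constrained convex regression problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Sun and Toh compute the least squares estimator in shape-constrained convex regression by a proximal augmented Lagrangian method ({\tt proxALM}). Their superlinear convergence theorem assumes an error bound for the KKT system, which they verify for polyhedral shape constraints. We remove this assumption. After one projection step is added, the primal-dual sequence converges at an asymptotically Q-superlinear rate for every data set, also under Euclidean Lipschitz constraints. No complementarity, uniqueness or second order condition is needed. We also determine what happens without the projection. For the Euclidean Lipschitz constraint, the best exponent in the error bound is $1$, $1/2$ or $1/3$, and the assumed bound can fail on an open set of responses. For penalties growing at most geometrically, the original method keeps its asymptotic rate on every run if and only if the exponent is not $1/3$. Otherwise its sharp rate is $(\sigma_0+\cdots+\sigma_{k-1})^{-1/2}$, where the $\sigma_j$ are the penalty parameters.
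\end{abstract}

\section{Introduction}
Convex regression fits a convex function to observations $(X_i,Y_i)\in\R^d\times\R$, $i=1,\dots,n$. Applications in economics and finance often require the function to be monotone or to have bounded partial derivatives, and a Lipschitz bound is a standard remedy for overfitting near the boundary of the data \cite{mazumder}. Each of these requirements confines the subgradients to a closed convex set $\D$. Extending \cite{kuosmanen,seijo}, Lin, Sun and Toh \cite[Theorem 1]{LST} reduced the least squares problem to
\begin{equation}\tag{P}\label{P}
\min_{\theta\in\R^n,\ \xi\in\R^{dn}}\Big\{\tfrac12\|\theta-Y\|^2\ \Big|\ A\theta+B\xi\ge0,\ \ \xi_1,\dots,\xi_n\in\D\Big\},
\end{equation}
where row $(i,j)$ of $A\theta+B\xi$ is $\theta_j-\theta_i+\ip{X_i-X_j}{\xi_i}$. We take
\[
\D=Q\cap\{x\mid\|x\|\le L\},\qquad L\in(0,\infty],
\]
where $Q$ is a polyhedron containing a point $x_0$ with $\|x_0\|<L$. This covers every shape constraint in \cite{LST}: monotonicity, boxes, and Lipschitz bounds in the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. It also allows combinations of them.

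Let $\T$ be the KKT operator of \eqref{P} and $\Lambda=\T^{-1}(0)$. The convergence theorem for the {\tt proxALM} \cite[Theorem 2]{LST}, which builds on \cite{rockPPA,rockALM,luque,LiST}, assumes that
\begin{equation}\label{EB}
\dist(z,\Lambda)\le\kappa\,\dist(0,\T(z))
\end{equation}
on a neighborhood of $\Lambda$ containing the iterates. It concludes that the distance to $\Lambda$ contracts by a factor whose limit is less than one, and is zero if $\sigma_k\to\infty$. For polyhedral $\D$, \eqref{EB} follows from \cite{robinson}. For non-polyhedral $\D$, \cite[Remark 1]{LST} points to additional assumptions of complementarity type.

Other known results do not close this gap. Cui, Sun and Toh \cite{CST} explain why \eqref{EB} is restrictive for non-polyhedral problems, and they work without the proximal term. Under dual quadratic growth they obtain a Q-rate for the multipliers and an R-rate for the KKT residuals. This gives no Q-rate for the primal iterates, and the subproblems for \eqref{P} are then not strongly convex. Ding, Lu and Yang \cite{DLY} prove \eqref{EB} locally around a strictly complementary solution of a conic program. D\'iaz et al.\ \cite{diaz} dispense with strict complementarity but assume metric subregularity, and Li and Li \cite{LiLi} relate the latter to separate primal and dual error bounds. Within convex regression, the linear rate in \cite{chen} concerns a problem with regularized subgradients, while \cite{senapati} applies a proximal augmented Lagrangian scheme to a sparsified problem.

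Our main contributions are the following.
\begin{enumerate}
\item We add to the {\tt proxALM} a projection of some of the $\xi_i$ onto subspaces spanned by constraint normals. The resulting method eventually satisfies a contraction estimate of the same form as in \cite[Theorem 2]{LST}, with no assumption on the data (Theorem \ref{thm:main}). Its subproblems are those of the {\tt proxALM}.
\item For the original method we prove a sharp unconditional rate. For the Euclidean Lipschitz constraint we replace \eqref{EB} by a strictly weaker condition that is necessary and sufficient for the fast asymptotic rate (Theorem \ref{thm:orig}). In particular, the first result cannot hold without a change to the algorithm.
\item For the Euclidean Lipschitz constraint we find the best exponent in the error bound for every data set (Theorem \ref{thm:exp}).
\end{enumerate}
Section \ref{sec:eb} develops the error bounds. Section \ref{sec:alg} presents the new method, and Section \ref{sec:orig} analyses the original one.

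\paragraph{Notation.} We write $z=(\theta,\xi,u,v)$, where $u$ and $v$ are the multipliers of the two groups of constraints. Given positive definite $H_1,H_2$, let $\Sigma={\rm Diag}(H_1,H_2,I,I)$, $\|z\|_\Sigma^2=\ip{z}{\Sigma z}$ and $\Delta(z)=\dist_\Sigma(z,\Lambda)$. The projection onto a closed convex set $C$ is $\Pi_C$, and its normal cone is $\mathcal N_C$. We write $a\lesssim b$ if $a$ is at most a constant times $b$. We use Hoffman's bound \cite{hoffman}: the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation.

\section{Error bounds for the KKT system of \eqref{P}}\label{sec:eb}
If $L=\infty$, then \eqref{P} is a solvable convex quadratic program and \eqref{EB} holds, so this case is settled in \cite{LST}. We assume $L<\infty$ from now on.

\subsection{Structure of the solution set}
The point $\theta_i=\ip{x_0}{X_i}$, $\xi_i=x_0$ is feasible and satisfies the nonlinear constraints strictly, and the feasible level sets are compact. Hence solutions and multipliers exist \cite[Theorem 28.2]{rockbook}. The optimal $\theta^*$ is unique.

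For each $i$, collect the rows $(i,1),\dots,(i,n)$ and the inequalities defining $Q$ into one system
\[
g_i(\theta,\xi_i):=M_i\theta+N_i\xi_i-c_i\ge0,
\]
and denote the rows of $N_i$ by $a_{ij}^T$. Let $P_i=\{x\mid g_i(\theta^*,x)\ge0\}$ and $\Xi_i=\{x\in P_i\mid\|x\|\le L\}$. Then
\[
\Lambda=\{\theta^*\}\times\Xi_1\times\cdots\times\Xi_n\times U,
\]
where $U$ is the dual solution set. Let $\xi_i^*$ be the point of least norm in $P_i$, and let $I_i$ be the set of rows active there. A point of $P_i$ has least norm exactly when it lies in the cone generated by its active rows, so
\begin{equation}\label{cone}
\xi_i^*\in{\rm cone}\{a_{ij}\mid j\in I_i\}.
\end{equation}
Call $i$ \emph{tight} if $\|\xi_i^*\|=L$. For such $i$ we have $\Xi_i=\{\xi_i^*\}$, and we define
\[
K_i=\{h\mid \ip{a_{ij}}{h}\ge0\ \ (j\in I_i),\ \ \ip{\xi_i^*}{h}\le0\}.
\]
By \eqref{cone}, $\ip{\xi_i^*}{h}=0$ for $h\in K_i$. Thus $K_i$ consists of the feasible directions of $P_i$ at $\xi_i^*$ that are tangent to the sphere. Let $\J$ be the set of tight indices with $K_i\ne\{0\}$.

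\subsection{Basic estimates}
For the Lagrangian of \cite{LST}, the maximal monotone operator $\T$ is given as follows: $w=(w_\theta,w_\xi,w_u,w_v)\in\T(z)$ if and only if, with $y:=\xi-w_v$,
\begin{equation}\label{graph}
w_\theta=\theta-Y-A^Tu,\quad w_\xi=-B^Tu-v,\quad 0\le u\perp A\theta+B\xi-w_u\ge0,\quad -v_i\in\mathcal N_\D(y_i).
\end{equation}
In this section $z$ ranges over a fixed bounded set, $w\in\T(z)$, and $\rho:=\|w\|\le1$. Constants depend only on this set, the data and $\Sigma$.

Since $\|x_0\|<L$, we can write $-v_i=\lambda_iy_i+\nu_i$, where $\nu_i\in\mathcal N_Q(y_i)$, $\lambda_i\ge0$, and $\lambda_i=0$ unless $\|y_i\|=L$. Express $-\nu_i$ as a nonnegative combination of linearly independent active rows of $Q$, and append the coefficients to the $i$-th block of $u$. The resulting vectors $\pi_i$ satisfy
\begin{equation}\label{lift}
\theta-Y-\sum_iM_i^T\pi_i=w_\theta,\qquad \lambda_iy_i-N_i^T\pi_i=w_{\xi,i},\qquad 0\le\pi_i\perp g_i(\theta,y_i)-r_i\ge0,
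\end{equation}
with $\|r_i\|\lesssim\rho$. The $\lambda_i$ are bounded because $\ip{-v_i}{y_i-x_0}\ge\lambda_iL(L-\|x_0\|)$. Hence the $\pi_i$ are bounded, and so is
\[
E:=\Big(\rho^2+\|\theta-\theta^*\|^2+\sum_{i\ \rm tight}\lambda_i\|y_i-\xi_i^*\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:mono}
For every $\bar z\in\Lambda$, with corresponding coefficients $\bar\lambda_i$,
\begin{equation}\label{mono}
\ip{w}{z-\bar z}\ge\|\theta-\theta^*\|^2+\frac12\sum_{i\ \rm tight}(\lambda_i+\bar\lambda_i)\|y_i-\xi_i^*\|^2.
\end{equation}
In particular,
\begin{equation}\label{Ebound}
E^2\lesssim\rho^2+\rho\,\Delta(z).
\end{equation}
\end{lemma}
\begin{proof}
Put $\zeta=A\theta+B\xi-w_u$ and $\bar\zeta=A\theta^*+B\bar\xi$. By \eqref{graph},
\[
\ip{w}{z-\bar z}=\|\theta-\theta^*\|^2+\ip{u}{\bar\zeta}+\ip{\bar u}{\zeta}+\ip{-v}{y-\bar\xi}+\ip{-\bar v}{\bar\xi-y}.
\]
The second and third terms are nonnegative. Since $\|\bar\xi_i\|\le L$, we have $\ip{-v_i}{y_i-\bar\xi_i}\ge\lambda_i\ip{y_i}{y_i-\bar\xi_i}\ge\frac12\lambda_i\|y_i-\bar\xi_i\|^2$. The last term is treated symmetrically. Taking $\bar z$ nearest to $z$ gives \eqref{Ebound}.
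\end{proof}

The next lemma shows that $E$ controls the whole error except for directions in the cones $K_i$. The dual estimate in part (a) follows the polyhedral argument used for group norms in \cite{tseng,zhouso}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $\dist((u,v),U)\lesssim E$, and $\dist(\xi_i,\Xi_i)\lesssim E$ if $i$ is not tight. The set $U$ is a polyhedron.
\item[(b)] $\Delta(z)^2\lesssim E$ and $\Delta(z)\lesssim\rho^{1/3}$.
\item[(c)] Let $\rho$ be sufficiently small and $i$ be tight. Then
\begin{equation}\label{sign}
\ip{w_{\xi,i}}{h}\le\lambda_i\ip{y_i}{h}\qquad\text{for all }h\in K_i,
\end{equation}
and equality holds for some $h_i\in K_i$ with $\|\xi_i-\xi_i^*-h_i\|\lesssim E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The multipliers at the solution $(\theta^*,\xi^*)$ form the nonempty polyhedron $\mathcal M$ of pairs $(\pi,\lambda)\ge0$ with
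\[
\sum_iM_i^T\pi_i=\theta^*-Y,\quad N_i^T\pi_i=\lambda_i\xi_i^*,\quad \ip{\pi_i}{g_i(\theta^*,\xi_i^*)}=0,\quad \lambda_i=0\ \text{ if $i$ is not tight}.
\]
The set $U$ is the image of $\mathcal M$ under the linear map that extracts $u$ from $\pi$ and sets $v=-B^Tu$. For the pair in \eqref{lift},
\[
\ip{\pi_i}{g_i(\theta^*,\xi_i^*)}+\lambda_i\ip{y_i}{y_i-\xi_i^*}
=\ip{\pi_i}{r_i-M_i(\theta-\theta^*)}+\ip{w_{\xi,i}}{y_i-\xi_i^*}\lesssim E.
\]
The first term on the left is nonnegative, and the second is at least $\lambda_iL(L-\|\xi_i^*\|)\ge0$. So the first term is $O(E)$, and $\lambda_i\lesssim E$ if $i$ is not tight. If $i$ is tight, then $\lambda_i\|y_i-\xi_i^*\|\le\sqrt{\lambda_i}E\lesssim E$. By \eqref{lift}, $(\pi,\lambda)$ therefore violates the system defining $\mathcal M$ by $O(E)$. Hoffman's bound and $v=-B^Tu-w_\xi$ give the dual estimate.

Hoffman's bound also gives, for every $i$, a point $y_i'\in P_i$ with $\|y_i-y_i'\|\lesssim E$. Thus $\|y_i'\|\le L+O(E)$. If $i$ is not tight, moving $y_i'$ a fraction $O(E)$ of the way to $\xi_i^*$ produces a point of $\Xi_i$.

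(b) If $i$ is tight, the least norm property gives $\|y_i'-\xi_i^*\|^2\le\|y_i'\|^2-L^2\lesssim E$. With (a), this yields $\Delta(z)^2\lesssim E$. By \eqref{Ebound}, $\Delta(z)^4\lesssim\rho^2+\rho\Delta(z)$, so $\Delta(z)\lesssim\rho^{1/3}$.

(c) By (b), $(\theta,y_i)$ is close to $(\theta^*,\xi_i^*)$, so the support $W$ of $\pi_i$ lies in $I_i$. Now \eqref{sign} follows from
$\ip{w_{\xi,i}}{h}=\lambda_i\ip{y_i}{h}-\ip{\pi_i}{N_ih}$, with equality on the cone
\[
\{h\in K_i\mid\ip{a_{ij}}{h}=0\ \ (j\in W)\}.
\]
The vector $x=y_i-\xi_i^*$ satisfies $\ip{\xi_i^*}{x}\le0$ because $\|y_i\|\le L$. By \eqref{lift}, it violates the other constraints of this cone by $O(E)$. There are finitely many sets $W$, so Hoffman's bound provides $h_i$.
\end{proof}

Since $h_i=0$ for tight $i\notin\J$, Lemma \ref{lem:basic} gives, for small $\rho$,
\begin{equation}\label{reduce}
\Delta(z)\lesssim E+\sum_{i\in\J}\|h_i\|\lesssim E+\sum_{i\in\J}\|y_i-\xi_i^*\|.
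\end{equation}

\subsection{An error bound at proximal points}
A convergence proof needs \eqref{EB} only at the proximal points that the algorithm generates. Our key observation is that it always holds there if the proximal center is suitably placed. Call $z'=(\theta',\xi',u',v')$ \emph{aligned} if $\xi_i'\perp K_i$ for every tight $i$.

\begin{proposition}\label{prop:key}
Let $H_2=\eta I$ with $\eta>0$. Suppose that $w=\Sigma(z'-z)/\sigma\in\T(z)$, where $z'$ is aligned and $\sigma>0$. If $\rho$ is sufficiently small, then $\Delta(z)\lesssim\rho$. The threshold and the constant are independent of $\sigma$ and $z'$.
\end{proposition}
\begin{proof}
Let $i$ be tight and take $h_i$ from Lemma \ref{lem:basic}(c). Since $\ip{\xi_i'}{h_i}=0$, equality in \eqref{sign} reads
\[
\lambda_i\ip{y_i}{h_i}+\frac{\eta}{\sigma}\ip{\xi_i}{h_i}=0.
\]
Hence $\ip{x}{h_i}\le0$ for at least one $x\in\{y_i,\xi_i\}$. In either case $x=\xi_i^*+h_i+O(E)$. As $\ip{\xi_i^*}{h_i}=0$, we get $\|h_i\|^2\lesssim E\|h_i\|$. By \eqref{reduce} and \eqref{Ebound}, $\Delta(z)^2\lesssim E^2\lesssim\rho^2+\rho\Delta(z)$, which proves the claim.
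\end{proof}

\section{A projected proximal augmented Lagrangian method for \eqref{P}}\label{sec:alg}
We first recall one step of the {\tt proxALM}. Let $0<\sigma_k\uparrow\sigma_\infty\le\infty$, and let $\varepsilon_k\ge0$ and $\delta_k\in[0,1)$ be summable. Given $z^k$, the step finds an approximate minimizer $(\tilde\theta,\tilde\xi)$ of
\begin{align*}
\Phi_k(\theta,\xi)={}&\tfrac12\|\theta-Y\|^2+\tfrac{\sigma_k}{2}\dist^2(A\theta+B\xi-u^k/\sigma_k,\R_+^{n^2})+\tfrac{\sigma_k}{2}\dist^2(\xi-v^k/\sigma_k,\D^n)\\
&+\tfrac1{2\sigma_k}\|\theta-\theta^k\|_{H_1}^2+\tfrac1{2\sigma_k}\|\xi-\xi^k\|_{H_2}^2
\end{align*}
and forms $\tilde z^{k+1}=(\tilde\theta,\tilde\xi,\tilde u,\tilde v)$ with
\[
\tilde u=\max\{u^k-\sigma_k(A\tilde\theta+B\tilde\xi),0\},\qquad \tilde v=v^k-\sigma_k\big(\tilde\xi-\Pi_{\D^n}(\tilde\xi-v^k/\sigma_k)\big).
\]
The stopping criteria (A) and (B) of \cite{LST} require
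\begin{equation}\label{stop}
\|\nabla\Phi_k(\tilde\theta,\tilde\xi)\|\le\frac{\sqrt{\lambda_{\min}(\Sigma)}}{\sigma_k}\min\{\varepsilon_k,\ \delta_k\|\tilde z^{k+1}-z^k\|_\Sigma\}.
\end{equation}
The original method sets $z^{k+1}=\tilde z^{k+1}$. Our method first tries to align this point. The cones $K_i$ are unknown, but a representation of $\xi_i^*$ as in \eqref{cone} can be identified. For this we use thresholds that decay more slowly than the error, an idea from \cite{FFK,wright}.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: Projected {\tt proxALM} for \eqref{P}}
\smallskip\hrule\smallskip
\noindent{\bf Initialization.} Choose $H_1\succ0$, $H_2=\eta I$ with $\eta>0$, and $z^0$. Set $m=0$. For $k=0,1,2,\dots$

\smallskip\noindent{\bf Step 1.} Compute $\tilde z^{k+1}$ satisfying \eqref{stop}. Put $\tau_k=\|\tilde z^{k+1}-z^k\|_\Sigma^{1/4}$, and stop if $\tau_k=0$.

\smallskip\noindent{\bf Step 2.} Set $\hat\xi=\tilde\xi$. For each $i$ with $|\,\|\tilde\xi_i\|-L|\le\tau_k$, compute the projection $x_i$ of $\tilde\xi_i$ onto
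\[
{\rm cone}\{a_{ij}\mid g_{ij}(\tilde\theta,\tilde\xi_i)\le\tau_k\}.
\]
Write $x_i=\sum_{j\in G}\alpha_ja_{ij}$ using linearly independent generators of this cone and $\alpha\ge0$. If $\|x_i-\tilde\xi_i\|\le\tau_k$, reset
\[
\hat\xi_i=\Pi_{V_i}(\tilde\xi_i),\qquad V_i={\rm span}\{a_{ij}\mid j\in G,\ \alpha_j>\tau_k\}.
\]

\noindent{\bf Step 3.} If $\|\hat\xi-\tilde\xi\|\le(m+1)^{-2}$, accept the projection: set $z^{k+1}=(\tilde\theta,\hat\xi,\tilde u,\tilde v)$ and increase $m$ by one. Otherwise set $z^{k+1}=\tilde z^{k+1}$.
\smallskip\hrule\medskip

Step 2 solves at most $n$ independent nonnegative least squares problems, each with $d$ equations. The choice $H_2=\eta I$ is the one used in the experiments of \cite{LST}.

\subsection{Properties of one {\tt proxALM} step}
The following facts hold for both methods and any $H_2\succ0$; cf.\ \cite{rockALM,LiST}. Put
\[
\Delta_k=\Delta(z^k),\qquad p^k=(\Sigma+\sigma_k\T)^{-1}\Sigma z^k,\qquad w^k=\Sigma(z^k-p^k)/\sigma_k\in\T(p^k),
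\]
and let $\rho_k,E_k$ be the values of $\rho,E$ at $(p^k,w^k)$. For every point $z'$,
\begin{equation}\label{fejer}
\|z^k-z'\|_\Sigma^2-\|p^k-z'\|_\Sigma^2=\|z^k-p^k\|_\Sigma^2+2\sigma_k\ip{w^k}{p^k-z'}.
\end{equation}
The last term is nonnegative for $z'\in\Lambda$, so
\begin{equation}\label{pyth}
\Delta(p^k)^2+\|z^k-p^k\|_\Sigma^2\le\Delta_k^2.
\end{equation}
By \eqref{graph}, the multiplier updates give
\[
(\nabla\Phi_k(\tilde\theta,\tilde\xi),0,0)+\Sigma(z^k-\tilde z^{k+1})/\sigma_k\in\T(\tilde z^{k+1}).
\]
The resolvent is nonexpansive in $\|\cdot\|_\Sigma$. Hence \eqref{stop} and \eqref{pyth} imply, with $\delta_k'=\delta_k/(1-\delta_k)$,
\begin{equation}\label{err}
\|\tilde z^{k+1}-p^k\|_\Sigma\le\min\{\varepsilon_k,\ \delta_k\|\tilde z^{k+1}-z^k\|_\Sigma\}\le\delta_k'\Delta_k.
\end{equation}
In particular, $\tau_k=0$ implies $z^k=p^k\in\Lambda$.

The accepted projections have total length at most $\sum_m(m+1)^{-2}$. Both methods are therefore proximal point iterations with summable errors and step sizes bounded away from zero. Since $\Lambda\neq\emptyset$, \cite[Theorem 1]{rockPPA} shows that $z^k$ converges to some $\bar z\in\Lambda$. By \eqref{pyth} and \eqref{err}, $p^k$ and $\tilde z^k$ also converge to $\bar z$, and $\rho_k\to0$.

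\subsection{Convergence results for the projected {\tt proxALM}}
\begin{proposition}\label{prop:id}
For all large $k$, Step 2 leaves $\tilde\xi_i$ unchanged if $i$ is not tight. If $i$ is tight, it projects $\tilde\xi_i$ onto a subspace with $\xi_i^*\in V_i\subset K_i^\perp$.
\end{proposition}
\begin{proof}
We have $\tau_k\to0$, and $\rho_k\lesssim\tau_k^4$ by \eqref{err}. Lemma \ref{lem:basic}(b) and \eqref{err} give
\[
\Delta(\tilde z^{k+1})\lesssim\tau_k^{4/3}=o(\tau_k).
\]
Suppose $i$ passes both tests in Step 2 infinitely often. The selected rows are eventually active at $(\theta^*,\bar\xi_i)$. In the limit, $\bar\xi_i$ has norm $L$ and lies in the cone generated by its active rows. So it is the least norm point of $P_i$, and $i$ is tight.

Now let $i$ be tight. Then $\tilde\theta-\theta^*$ and $\tilde\xi_i-\xi_i^*$ are $o(\tau_k)$, so the selected rows are eventually exactly $I_i$. By \eqref{cone}, $\|x_i-\xi_i^*\|\le\|\tilde\xi_i-\xi_i^*\|=o(\tau_k)$, and both tests are passed. There are finitely many possible sets $G$, and their cones are closed. Hence, for large $k$, the cone of the chosen $G$ contains $\xi_i^*$, say $\xi_i^*=\sum_{j\in G}\alpha_j^*a_{ij}$ with $\alpha^*\ge0$. Linear independence gives $\alpha-\alpha^*=o(\tau_k)$, so eventually $\alpha_j>\tau_k$ if and only if $\alpha_j^*>0$. Thus $\xi_i^*\in V_i$. For $h\in K_i$, all terms in $0=\ip{\xi_i^*}{h}=\sum_j\alpha_j^*\ip{a_{ij}}{h}$ are nonnegative, so $h\perp V_i$.
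\end{proof}

\begin{theorem}\label{thm:main}
For arbitrary data $\{(X_i,Y_i)\}_{i=1}^n$ and any $z^0$, Algorithm 1 either stops at a point of $\Lambda$ or generates a sequence converging to some $\bar z\in\Lambda$. In the latter case there is $\kappa>0$ such that, for all sufficiently large $k$,
\begin{equation}\label{rate}
\dist_\Sigma(z^{k+1},\Lambda)\le\mu_k\,\dist_\Sigma(z^k,\Lambda),\qquad
\mu_k=\frac{\kappa}{\sqrt{\sigma_k^2+\kappa^2}}+\frac{\delta_k}{1-\delta_k}\ \to\ \frac{\kappa}{\sqrt{\sigma_\infty^2+\kappa^2}}<1.
\end{equation}
The constant $\kappa$ depends only on the problem, on $\Sigma$, and on a bound for $\|z^0\|+\sum_k\varepsilon_k$. Moreover, $\|z^k-\bar z\|_\Sigma\le(2+o(1))\dist_\Sigma(z^k,\Lambda)$. In particular, $z^k\to\bar z$ Q-superlinearly if $\sigma_\infty=\infty$.
\end{theorem}
\begin{proof}
Convergence was shown above. By \eqref{fejer}, \eqref{err} and Step 3, all $p^k$ lie in a bounded set determined by the listed quantities. If $k$ is large and $z^k$ is aligned, Proposition \ref{prop:key} for this set gives $\Delta(p^k)\le(\kappa/\sigma_k)\|z^k-p^k\|_\Sigma$. Together with \eqref{pyth} and \eqref{err}, this yields
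\begin{equation}\label{onestep}
\Delta(\tilde z^{k+1})\le\mu_k\Delta_k\quad\text{if $z^k$ is aligned},\qquad
\Delta(\tilde z^{k+1})\le(1+\delta_k')\Delta_k\quad\text{always}.
\end{equation}
By Proposition \ref{prop:id} and $H_2=\eta I$, for large $k$ the point $(\tilde\theta,\hat\xi,\tilde u,\tilde v)$ is the $\Sigma$-orthogonal projection of $\tilde z^{k+1}$ onto a subspace that contains $\Lambda$ and consists of aligned points. This projection does not increase the distance to any point of $\Lambda$, and its length is at most $\Delta(\tilde z^{k+1})$. So \eqref{rate} follows once we show that it is eventually always accepted.

Let $m_k$ be the counter at the start of iteration $k$. The lengths of the proposed projections tend to zero, so $m_k\to\infty$. Choose $\bar\mu<1$ with $\mu_k\le\bar\mu$ for large $k$. Each late acceptance makes the next iterate aligned. By \eqref{onestep} and the summability of $\delta_k'$, we obtain $\Delta_k\lesssim\bar\mu^{m_k}$. Therefore $\|\hat\xi-\tilde\xi\|\lesssim\bar\mu^{m_k}=o((m_k+1)^{-2})$, and the test in Step 3 is passed for all large $k$.

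Finally, for large $j$ and any $z'\in\Lambda$ we have $\|z^{j+1}-z'\|_\Sigma\le(1+\delta_j')\|z^j-z'\|_\Sigma$. Taking $z'$ nearest to $z^k$ gives $\|\bar z-z'\|_\Sigma\le(1+o(1))\Delta_k$, and the last assertions follow.
\end{proof}

\begin{remark}
The proofs remain valid with a different radius $L_i>\|x_0\|$ for each $i$ and with any subset of the convexity constraints. Theorem \ref{thm:main} thus also covers the data-driven Lipschitz model of \cite{LST} with positive radii, and the reduced problems in its constraint generation method. Note that \eqref{rate} is asserted after finitely many iterations, whereas the conditional estimate in \cite{LST} holds from $k=0$.
\end{remark}

\section{Sharp results for the original {\tt proxALM}}\label{sec:orig}
The non-polyhedral case of \cite{LST} is the Euclidean ball, $Q=\R^d$. There $-v_i=\lambda_iy_i$ and $\lambda_i=\|v_i\|/L$. In this case we call \eqref{P} \emph{degenerate} if there is an $i\in\J$ such that $v_i=0$ for all $(u,v)\in U$.

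If \eqref{P} is not degenerate, averaging gives $(u^\circ,v^\circ)\in U$ with $v_i^\circ\ne0$ for all $i\in\J$. For any $z^\circ\in\Lambda$ with this dual part, \eqref{mono} and \eqref{reduce} give, for small $\rho$,
\begin{equation}\label{growth}
\Delta(z)^2+E^2\lesssim\rho^2+\ip{w}{z-z^\circ}.
\end{equation}

\subsection{Convergence rates}
\begin{theorem}\label{thm:orig}
Let $\{z^k\}$ be generated by the original {\tt proxALM} under \eqref{stop}, with any $H_1,H_2\succ0$ and with $\sup_k\sigma_{k+1}/\sigma_k<\infty$. Put $S_k=1+\sum_{j<k}\sigma_j$.
\begin{enumerate}
\item[(1)] For all data, $\Delta_k=O(S_k^{-1/2})$.
\item[(2)] If $Q=\R^d$ and \eqref{P} is not degenerate, then for some $\kappa>0$ depending on the run,
\[
\Delta_{k+1}\le\Big(\frac{\kappa}{\sqrt{\sigma_k^2+\kappa^2}}+o(1)\Big)\Delta_k.
\]
\item[(3)] Let $Q=\R^d$ and let \eqref{P} be degenerate. If $H_2=\eta I$ and the subproblems are solved exactly, then $\limsup_kS_k^{1/2}\Delta_k>0$ for a nonempty open set of initial points. These runs are not R-linearly convergent if $\sigma_\infty<\infty$, and not R-superlinearly convergent if $\sigma_\infty=\infty$.
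\end{enumerate}
\end{theorem}
\begin{proof}
The ratio $S_{k+1}/S_k$ is bounded, and $\|z^k-p^k\|_\Sigma^2\gtrsim\sigma_k^2\rho_k^2\gtrsim\sigma_k\rho_k^2$. Applying \eqref{fejer} and \eqref{mono} with the solution nearest to $z^k$ gives
\begin{equation}\label{diss}
\sigma_kE_k^2\lesssim\Delta_k^2-\Delta(p^k)^2.
\end{equation}

(1) By \eqref{diss} and Lemma \ref{lem:basic}(b), there is $c>0$ with $\Delta(p^k)^2(1+c\sigma_k\Delta(p^k)^2)\le\Delta_k^2$ for large $k$. If $\Delta(p^k)^2\ge1/(cS_k)$, this gives $S_{k+1}\Delta(p^k)^2\le S_k\Delta_k^2$. Otherwise $S_{k+1}\Delta(p^k)^2$ is bounded by a constant. By \eqref{err}, for some $C$,
\[
S_{k+1}^{1/2}\Delta_{k+1}\le(1+C\delta_k')\max\{S_k^{1/2}\Delta_k,\ C\}.
\]
The claim follows from $\sum_k\delta_k'<\infty$.

(2) The difficulty is that the limit $\bar z$ may have $\bar v_i=0$ for some $i\in\J$. We may assume that all $\Delta_k>0$, since otherwise the sequence is eventually constant. Let $z^\circ=(\theta^*,\bar\xi,u^\circ,v^\circ)$ and $t_j=\Delta(p^j)+E_j$, so that $t_j\to0$. By \eqref{fejer} and \eqref{growth}, for large $j$,
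\begin{equation}\label{G}
\sigma_jt_j^2\lesssim\|z^j-z^\circ\|_\Sigma^2-\|p^j-z^\circ\|_\Sigma^2\lesssim\Delta_j.
\end{equation}
We have $\Delta_j\lesssim\Delta_k$ for $j\ge k$, so $e_k:=\sum_{j\ge k}\|z^{j+1}-p^j\|_\Sigma=o(\Delta_k)$. For $j\ge k$ and $z'\in\Lambda$, \eqref{fejer} gives
\begin{equation}\label{H}
\|\bar z-z'\|_\Sigma\le\|p^j-z'\|_\Sigma+e_k,\qquad\text{and hence}\qquad \|p^j-\bar z\|_\Sigma\le2\Delta(p^j)+e_k.
\end{equation}

Fix $\epsilon>0$ and consider those $k$ for which $\Gamma:=\Delta(p^k)\ge\epsilon\Delta_k$. We claim that $\Gamma\lesssim E_k$ for all large such $k$, with a constant independent of $\epsilon$. By \eqref{Ebound}, the claim implies $\Gamma\lesssim\rho_k$. Then \eqref{pyth} gives $\Delta(p^k)\le\max\{\epsilon,\kappa/\sqrt{\sigma_k^2+\kappa^2}\}\Delta_k$ for all large $k$, which with \eqref{err} proves (2).

To prove the claim, we may assume $E_k\le\Gamma$. Note that $e_k=o(\Gamma)$. Below, the $o(\cdot)$ terms may depend on $\epsilon$ and on a parameter $\gamma$, but the constants in $\lesssim$ do not.

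We first bound the tail of the series in \eqref{G}. Let $\omega$ and $\bar\omega$ be the dual parts of $p^k$ and $\bar z$, and put $\omega'=\Pi_U(\omega)$. If $\omega'\ne\bar\omega$, let $f$ be the unit vector in the direction $\omega'-\bar\omega$. As $U$ is a polyhedron, $\bar\omega+cf\in U$ for some $c>0$ independent of $k$. Squaring \eqref{H} with $j=k$ and $z'=(\theta^*,\bar\xi,\bar\omega+cf)$ gives
\[
\ip{\omega-\bar\omega}{f}\le e_k+\|p^k-\bar z\|_\Sigma^2/(2c)=o(\Gamma).
\]
Thus $\|\omega'-\bar\omega\|\le\|\omega-\omega'\|+o(\Gamma)$, and Lemma \ref{lem:basic}(a) yields $\|\omega-\bar\omega\|\lesssim E_k+o(\Gamma)$. The points $\bar z$ and $z^\circ$ differ only in their dual parts. Summing \eqref{G} therefore gives
\begin{equation}\label{tail}
\sum_{j>k}\sigma_jt_j^2\lesssim\big|\,\|p^k-z^\circ\|_\Sigma^2-\|\bar z-z^\circ\|_\Sigma^2\big|+e_k\lesssim E_k+o(\Gamma).
\end{equation}

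Next we show that later steps could not remove a large tangential error. Let $\J_0=\{i\in\J\mid\bar v_i=0\}$. For $i\in\J\setminus\J_0$, the coefficient $\lambda_i$ at $p^k$ is bounded away from zero, so $E_k$ controls that block. By Lemma \ref{lem:basic},
\[
p^k=z'+h+O(E_k),
\]
where $z'\in\Lambda$ and the only nonzero blocks of $h$ are $h_i\in K_i$, $i\in\J_0$. Moreover $\|h\|\lesssim\Gamma$. At $p^j$ with $j>k$, and for $i\in\J_0$, we have $\lambda_i\lesssim t_j+e_k$ by \eqref{H}, and $|\ip{y_i}{h_i}|=|\ip{y_i-\xi_i^*}{h_i}|\lesssim t_j\Gamma$. So \eqref{mono} and \eqref{sign} give $-\ip{w^j}{p^j-z'-h}\lesssim\Gamma(t_j+e_k)t_j$. By \eqref{fejer},
\begin{equation}\label{drift}
\|p^j-z'-h\|_\Sigma^2\le\|z^j-z'-h\|_\Sigma^2+C\Gamma\sigma_j(t_j+e_k)t_j.
\end{equation}

Fix $\gamma\in(0,1)$ and let $l>k$ be the first index with $t_l\le\gamma\Gamma$. For $k\le j<l$ we have $t_j>\gamma\Gamma\ge e_k$ when $k$ is large. By \eqref{G}, $\sigma_l\lesssim\sigma_{l-1}\lesssim\Delta_k/(\gamma\Gamma)^2$, so $\sigma_le_kt_l\lesssim e_k/(\gamma\epsilon)=o(\Gamma)$. With \eqref{tail}, this gives
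\[
\sum_{j=k+1}^l\sigma_j(t_j+e_k)t_j\lesssim E_k+o(\Gamma).
\]
Iterate \eqref{drift}, using $\sqrt{(x+e)^2+b}\le\sqrt{x^2+b}+e$ for the errors $e=\|z^j-p^{j-1}\|_\Sigma$. We obtain $\|p^l-z'-h\|_\Sigma\lesssim\sqrt{\Gamma E_k}+o(\Gamma)$. All points of $\Lambda$ agree on the blocks supporting $h$, so
\[
\Gamma\lesssim E_k+\|h\|\lesssim E_k+\|p^l-z'-h\|_\Sigma+\Delta(p^l)\lesssim\sqrt{\Gamma E_k}+\gamma\Gamma+o(\Gamma).
\]
Choosing $\gamma$ small proves the claim.

(3) Take $i\in\J$ with $v_i=0$ on $U$, and a unit vector $h\in K_i$. Put $a_k=\ip{\xi_i^k}{h}$ and $b_k=-\ip{v_i^k}{h}$. Let $z^0$ lie in a small open ball around a point of $\Lambda$ and satisfy $a_0>\max\{b_0,0\}$. These points form a nonempty open set. Here $z^{k+1}=p^k$, and $\rho_k$ and $E_k$ are uniformly small. By Lemma \ref{lem:basic}(a), $\lambda:=\|v_i^{k+1}\|/L\lesssim E_k$.

At $p^k$ we have $b_{k+1}=\lambda\ip{y_i}{h}$ and $\ip{y_i}{h}=a_{k+1}+(b_k-b_{k+1})/\sigma_k$. With $\ell=\lambda\sigma_k/(\sigma_k+\lambda)\le\lambda$, this and \eqref{sign} give
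\[
b_{k+1}=\ell\,(a_{k+1}+b_k/\sigma_k),\qquad \eta(a_k-a_{k+1})\le\sigma_kb_{k+1}.
\]
If $a_k>0$ and $b_k\le a_k$, then, since $\ell$ is small and $\sigma_k\ge\sigma_0$,
\[
a_{k+1}\ge\frac{\eta-\ell}{\eta+\sigma_k\ell}\,a_k>0,\qquad
b_{k+1}\le\ell\Big(1+\frac{\eta/\sigma_k+\ell}{\eta-\ell}\Big)a_{k+1}\le a_{k+1}.
\]
By induction, $a_k\ge a_0\exp(-C\sum_{j<k}\sigma_jE_j)$.

Suppose that $S_k\Delta_k^2\to0$. We have $\sum_{j<k}\sigma_j/S_{j+1}\le\log S_k$. By \eqref{diss} and summation by parts,
\[
\sum_{j<k}S_{j+1}\sigma_jE_j^2\lesssim\Delta_0^2+\sum_{j<k}\sigma_j\Delta_j^2=o(\log S_k).
\]
The Cauchy--Schwarz inequality gives $\sum_{j<k}\sigma_jE_j=o(\log S_k)$, so $a_k\ge S_k^{-o(1)}$. This contradicts $a_k=\ip{\xi_i^k-\xi_i^*}{h}\lesssim\Delta_k=o(S_k^{-1/2})$. The last assertion holds because $S_k$ grows at most geometrically, and linearly if $\sigma_\infty<\infty$.
\end{proof}

Thus, on a degenerate problem with a fixed penalty, the original method can need order $\epsilon^{-2}$ iterations to come within $\epsilon$ of $\Lambda$. Algorithm 1 needs $O(\log(1/\epsilon))$.

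\subsection{The exponent in the error bound}
\begin{theorem}\label{thm:exp}
Let $Q=\R^d$. The largest $\alpha\in(0,1]$ such that $\dist(z,\Lambda)\lesssim\dist(0,\T(z))^\alpha$ on every bounded set is
\[
\alpha=\begin{cases}
1&\text{if $v_i\ne0$ for all $i\in\J$ and all $(u,v)\in U$},\\
1/3&\text{if \eqref{P} is degenerate},\\
1/2&\text{otherwise}.
\end{cases}
\]
If $\alpha<1$, then \eqref{EB} fails on every neighborhood of $\Lambda$. For fixed $X_1,\dots,X_n$ and $L$, the degenerate responses $Y$ form a Lebesgue null set.
\end{theorem}
\begin{proof}
For the upper bounds it suffices to consider small $\rho$. The exponent $1/3$ is always valid by Lemma \ref{lem:basic}(b), and $1/2$ is valid in the nondegenerate case by \eqref{growth}. In the first case, $\bar\lambda_i=-\ip{\bar v_i}{\xi_i^*}/L^2$ is linear and positive on the polyhedron $U$ for each $i\in\J$, so it has a positive minimum. Then \eqref{mono} with the nearest solution and \eqref{reduce} give $\Delta(z)^2\lesssim\rho^2+\rho\Delta(z)$. Hence $\alpha=1$.

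Suppose that $\bar z\in\Lambda$ has $\bar v_i=0$ for some $i\in\J$. Obtain $z$ from $\bar z$ by replacing $\xi_i^*$ with $\xi_i=\xi_i^*+sh$, where $h\in K_i$ is a unit vector. For small $s>0$ we have $\xi_i\in P_i$. Complementarity with $\bar u$ is preserved because $(B^T\bar u)_i=-\bar v_i=0$. By \eqref{graph}, $\T(z)$ contains the vector whose only nonzero block is $w_{v,i}=\xi_i-\Pi_\D(\xi_i)$. Its norm is $\sqrt{L^2+s^2}-L=O(s^2)$, while $\dist(z,\Lambda)=s$. So $\alpha\le1/2$ and \eqref{EB} fails.

In the degenerate case, apply Theorem \ref{thm:orig}(1) and (3) with $\sigma_k=2^k$. For infinitely many $k$ we have $\Delta_k\gtrsim2^{-k/2}$, while $\dist(0,\T(z^k))\le\rho_{k-1}\lesssim\Delta_{k-1}/\sigma_{k-1}\lesssim2^{-3k/2}$. So $\alpha\le1/3$.

Finally, let $C$ be the set of feasible $\theta$. By \cite[Corollary 3.5]{DL}, for a proper convex function $F$ and almost every $Y$, a minimizer $\theta^*$ of $F-\ip{Y}{\cdot}$ satisfies $Y\in{\rm ri}\,\partial F(\theta^*)$. With $F=\frac12\|\cdot\|^2$ on $C$ and $F=\infty$ elsewhere, this says $Y-\theta^*\in{\rm ri}\,\mathcal N_C(\theta^*)$. Take such a $Y$ and a tight $i$. By \eqref{cone}, $\xi_i^*=N_i^T\beta$ for some $\beta\ge0$ supported in $I_i$. The choice $\pi_i=\beta$, $\lambda_i=1$, with all other multipliers zero, shows that $\theta^*$ is optimal for the response $\theta^*-M_i^T\beta$. Hence $-M_i^T\beta\in\mathcal N_C(\theta^*)$, and so $Y+sM_i^T\beta-\theta^*\in\mathcal N_C(\theta^*)$ for small $s>0$. The response $Y+sM_i^T\beta$ therefore has the same solution. Adding $s(\beta,1)$ to the $i$-th block of one of its multipliers gives an element of $\mathcal M$ with $\lambda_i>0$. So \eqref{P} is not degenerate.
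\end{proof}

The failure of \eqref{EB} at particular multipliers is an instance of the phenomenon of critical multipliers \cite{IS}. Unlike degeneracy, it is not confined to a null set of responses.

\begin{example}\rm
Let $d=2$, $Q=\R^2$, $L=1$, and $X_1=(-1,0)$, $X_2=(0,0)$, $X_3=(1,0)$, $X_4=(0,1)$. For $Y$ near $(-2,-1,3,\frac14)$, put $c=(Y_1+Y_2+Y_3)/3$. Substitution shows that the KKT conditions hold with
\begin{gather*}
\theta^*=(c-1,\,c,\,c+1,\,Y_4),\qquad \xi_1=\xi_2=\xi_3=(1,0),\qquad \xi_4=(\tfrac23,\tfrac23),\\
u_{31}=c-1-Y_1,\qquad u_{32}=c-Y_2,\qquad v_3=-(2u_{31}+u_{32},\,0),
\end{gather*}
and all other multipliers zero. Here $P_2=\{x\mid x_1=1,\ x_2\le Y_4-c\}$, so the index $2$ is tight and $K_2=\{0\}\times\R$. Since $v_2=0$, the hypothesis \eqref{EB} fails on this open set of responses, and hence with positive probability under Gaussian noise. Theorem \ref{thm:orig}(2) nevertheless applies to almost all of them.

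For $Y=(-1,0,1,\frac14)$, the same primal point with $c=0$ fits the data exactly. Every KKT point satisfies
\[
\ip{\theta^*-Y}{\theta^*}=\ip{u}{A\theta^*}=-\ip{u}{B\xi}=\ip{v}{\xi}=-L\sum_i\|v_i\|.
\]
Thus $v=0$ on $U$, and \eqref{P} is degenerate.
\end{example}

\section{Conclusion and future work}
The directions in which a polyhedron of admissible subgradients is tangent to the Lipschitz ball are the only obstruction to fast convergence of the {\tt proxALM}. Removing them from the proximal center gives an asymptotically superlinear rate for all data, with unchanged subproblems. For the original method with the Euclidean Lipschitz constraint, we have characterized when this rate holds and found the sharp rate when it does not. The results are theoretical. A bound on the number of iterations before \eqref{rate} takes effect and a numerical study of Algorithm 1 remain for future work.

\end{document}
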